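# The cost of an unknown Hessian in private online federated classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax risk of online federated classification when every message sent to the server must be differentially private and the feature covariance is unknown. There are $M$ clients, each with $n$ records from a two-class Gaussian model in dimension $p$. Put $K=Mn^2\epsilon^2$. Suppose the covariance eigenvalues are at least one and are bounded by $\lambda_1\ge\dots\ge\lambda_p$. We show that, when clients are numerous, the minimax excess misclassification risk is
$$
\min\Big\{1,\ \frac pK\Big(p+\sum_{i>r}\lambda_i\Big)\Big\},\qquad r=\sqrt{K/p},
$$
up to logarithmic factors in the risk and in $r$. The lower bound holds for arbitrary adaptive client mechanisms and arbitrary classifiers. A private gradient method that flattens about $r$ eigenvalues of the Hessian attains it. In particular, for condition number $\kappa$ and $n\le p^{1-a}$ with any fixed $a>0$, the risk is of order $\min\{1,\kappa p^2/K\}$ until $K$ reaches $p^3$, and then falls to $p^2/K$. For fixed $\epsilon$, the dependence on $\kappa$ disappears once $n$ exceeds $p$ by a logarithmic factor.

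*Keywords:* Federated differential privacy; Streaming data; Minimax lower bound; Condition number; Preconditioning.

## 1 Introduction

Second-order updates are attractive in online federated learning because they adapt to correlated and badly scaled features. Guo et al. (2025) combined the renewable estimator of Luo and Song (2020) with distance-weighted discrimination (DWD) to classify data streams held by many clients. Their clients transmit exact gradients and Hessians, and the server adds the privacy noise. If the server is not trusted, the clients must privatize these summaries themselves. A Hessian has about $p^2/2$ entries, so this is expensive, but a gradient method without it suffers from poor conditioning. The classifier has only $p$ parameters. One may therefore hope for a protocol that avoids both costs.

The well-conditioned case is understood. Duchi et al. (2018) and Barnes et al. (2020) developed minimax theory for local privacy, where $n=1$. Cai et al. (2024) and Xue et al. (2024) gave lower bounds for clients with several records. Auddy et al. (2026) obtained the rate $p/(Mn)+p^2/(Mn^2\epsilon^2)$ for federated M-estimation, up to logarithms, with the curvature constants treated as fixed. These lower bounds do not identify any cost of not knowing the covariance.

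Conditioning has mostly been studied with a trusted curator. Kamath et al. (2019) introduced recursive private preconditioning. Brown et al. (2021, 2024) showed that a curator can adapt to the covariance, in mean estimation and in least squares, with far fewer records than are needed to release it. Gaucher et al. (2026) proved that dimension-free Euclidean rates for a mean can be lost when the covariance is unknown. Chen et al. (2025) characterized central and local private regression for general designs, but only up to factors polynomial in the dimension. Koskela et al. (2026) used low-rank preconditioning to accelerate private federated optimization. To our knowledge, no lower bound shows how much any preconditioner, or any other device, can achieve under federated privacy.

This article supplies such a bound together with a matching protocol. The contributions are as follows.

- We prove a minimax lower bound for every spectral envelope (Theorem 1). It allows each client to apply any $(\epsilon,\delta)$-private mechanism to its whole batch, including one that uses the exact local Hessian.
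- We match the bound up to logarithms when clients are numerous (Theorem 2 and Corollary 1). The number of eigenvalues whose effect can be removed is about $\sqrt{Mn^2\epsilon^2/p}$.
- For $n\le p^{1-a}$, we show that a protocol must either lose a factor equal to the condition number or use enough clients to privatize the entire Hessian (Corollary 2). The restriction on $n$ is nearly sharp for fixed $\epsilon$ (Proposition 1).

## 2 Preliminary and problem setup

### 2.1 The classification model

A record $(x,y)$ has $y$ uniform on $\{-1,1\}$ and $x\mid y\sim\mathcal N_p(y\mu,\Sigma)$. This is the balanced simulation model of Guo et al. (2025) with a general covariance. Let $\Delta^2=\mu^T\Sigma^{-1}\mu$. The Bayes rule is $\operatorname{sign}(x^T\Sigma^{-1}\mu)$, and a classifier $h$ has excess risk
$$\mathcal E(h)=\Pr\{h(x)\ne y\}-\Phi(-\Delta).$$
The Hessian of the least-squares risk is proportional to $\Gamma=Exx^T=\Sigma+\mu\mu^T$. The minimizer $\Gamma^{-1}\mu=\Sigma^{-1}\mu/(1+\Delta^2)$ of that risk has the Bayes direction.

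For a known envelope $\lambda_1\ge\dots\ge\lambda_p\ge1$, define
$$
\mathcal P=\{(\mu,\Sigma):1\le\Delta\le3,\ 1\le\lambda_i(\Sigma)\le\lambda_i\text{ for all }i\},\qquad B(r)=p+\sum_{i>r}\lambda_i .
$$
Here $\lambda_i(\Sigma)$ is the $i$th largest eigenvalue. The eigenvectors are unrestricted.

### 2.2 Notation and problem setup

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_W^2=v^TWv$. The constants $c,C>0$ may change between occurrences and depend at most on a fixed number $a\in(0,1)$.

There are $M$ independent datasets $D_1,\dots,D_M$, each of $n$ independent records. As in renewable estimation, a batch is summarized once and then discarded. A client that returns with a new batch is counted as a new client. Put
$$N=Mn,\qquad K=Mn^2\epsilon^2 .$$

**Definition 1** (Private online protocol). For $b=1,\dots,M$, client $b$ sends a message $T_b$ with density $q_b(\cdot\mid D_b,T_{<b})$ relative to a $\sigma$-finite measure. For every history, every measurable set $O$, and all $D_b,D_b'$ differing in one record,
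$$\Pr(T_b\in O\mid D_b,T_{<b})\le e^\epsilon\Pr(T_b\in O\mid D_b',T_{<b})+\delta .$$
The server outputs a classifier $\hat h$, not necessarily linear, computed from $T=(T_1,\dots,T_M)$.

Public randomness can be included in $T_1$. Message length and computation are unrestricted. The minimax risk is $\mathcal R=\inf\sup_{\mathcal P}E\,\mathcal E(\hat h)$, with the infimum over these protocols.

*Condition 1.* $p\ge C$, $\ 0<\epsilon\le1$ and $0<\delta\le\{\epsilon/(pN)\}^3$.

## 3 A lower bound for every private protocol

The hard instances are factor models,
$$
x=y\mu+Ag+z,\qquad g\sim\mathcal N(0,I_d),\quad z\sim\mathcal N(0,I_p),\tag{1}
$$
so that $\Sigma=I+AA^T$. We use the prior $\mu=2e_1+\xi$. The coordinates of $\xi$ are independent with density $\sigma^{-1}\cos^2\{\pi u/(2\sigma)\}$ on $[-\sigma,\sigma]$, where $p\sigma^2\le1/16$. The prior Fisher information is $I/\gamma$ with $\gamma=\sigma^2/\pi^2$.

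For fixed $A$, let $\bar q_b$ be the density of $T_b$ given $(\mu,T_{<b})$, and define
$$
s_b=\nabla_\mu\log\bar q_b(T_b),\qquad F=\sum_{b=1}^ME[s_bs_b^T\mid A,T_{<b}],\qquad \Lambda(A)=E[\log\det(I+\gamma F)\mid A].
$$
A protocol can make the trace of $F$ large by learning one direction very well. The first lemma therefore works with the determinant. It combines the van Trees inequality (Gill and Levit, 1995) with the determinant potential of Lai and Wei (1982).

**Lemma 1.** Fix $A$. For every orthogonal projection $\Pi$ and every estimator $\hat\mu(T)$,
$$E\|\Pi(\hat\mu-\mu)\|^2\ge\gamma\,\frac{\{\operatorname{rank}\Pi-\Lambda(A)\}_+^2}{p+\Lambda(A)} .$$

The second lemma is the main step.

**Lemma 2.** Suppose $\epsilon\le1/5$ and $\delta\le\{45\epsilon/(pN)\}^3$.

(i) For every $A$, $\Lambda(A)\le C\gamma K$.

(ii) Let $L=\lceil1/a\rceil$, let $k\ge p^a$ be an integer, and put $m=2nk$ and $d=4Lm$. Suppose $0<\lambda\le d\le p/10$, and put $\tau^2=4p/(m\lambda)$. Let $A$ have independent $\mathcal N(0,\lambda/(4p))$ entries. If $\gamma K\tau^2\le p$, then
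$$E\big[1\{\|A\|^2\le\lambda\}\,\Lambda(A)\big]\le C\big(\gamma K\tau^2+K/m^2+1\big).$$

**Theorem 1.** Under Condition 1, let $r_+=C\max\{\sqrt{K/p},\,np^a\}$. For all $M$, $n$ and every envelope,
$$
\mathcal R\ \ge\ c\min\Big\{1,\ \frac pK\Big(p+\max_{r_+<i\le p}i\lambda_i\Big)\Big\},
$$
where an empty maximum is zero. In particular, $\mathcal R\ge c\min\{1,\ pB(r_+)/(K\log p)\}$.

***Remark 1:*** The idea is as follows. For a bounded statistic $f$ of one record, $v=\nabla_\mu Ef$ satisfies $\|A^Tv\|=O(1)$. An informative statistic thus corresponds to an approximate null vector of $A^T$. Since $v$ can be estimated from fewer than $d$ records, knowing such a statistic amounts to knowing about $d$ nats about $A$. A private transcript holds only about $K/d$ nats beyond those records. Hence only about $K/d^2$ directions are informative, which is fewer than $p$ when $d\gg\sqrt{K/p}$. Approximate null vectors also underlie the memory lower bounds of Dagan et al. (2019), by a different argument.

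***Remark 2:*** When $n>1$, a client can use its other records to decide how to treat each record, and they carry information about $A$ that never appears in the transcript. This is the main difficulty. We split the factors into $L$ blocks and write the client's score, up to a small remainder, as a bounded number of terms. Each term is built from datasets that reveal nothing about most of one block. The decomposition is reminiscent of the cylinder arguments of Babai et al. (1992).

Theorem 1 applies to every loss and optimizer, including DWD. Its clients are identically distributed, so it also holds in any larger model that allows heterogeneity.

## 4 Online federated learning with a partial private Hessian

Let $\ell=\log(pN\lambda_1/\delta)$ and $r=\min\{p,\lfloor\ell^{-C_1}\sqrt{K/p}\rfloor\}$, where $C_1$ is a large constant. A client's *private average with radius $R$* of $n$ vectors is formed by clipping each vector to norm $R$, averaging, and adding independent $\mathcal N(0,8R^2\log(1.25/\delta)/(n\epsilon)^2)$ noise to each coordinate. Matrices are treated as vectors.

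---
**Algorithm 1:** Private classification with a partial Hessian

1. Initialize $H=I_p$, $u=10\lambda_1$ and $\beta=0$.
2. While $u>10B(r)/r$, repeat Steps 3 and 4.
3. Each of $\lfloor M/(10\ell)\rfloor$ new clients sends the private average of $Hx_ix_i^TH^T$ with radius $C\ell ru$. The server averages and symmetrizes the messages to obtain $\widehat W$.
4. Let $\Pi$ project onto the eigenvectors of $\widehat W$ with eigenvalue above $u/2$. Set $H\leftarrow(I+\Pi)^{-1/2}H$ and $u\leftarrow3u/4$.
5. Each of $\lfloor M/2\rfloor$ further clients in turn sends the private average of $Hx_i(y_i-x_i^TH^T\beta)$ with radius $C\ell\sqrt{B(r)}$. The server adds $\eta=C\ell/M$ times the message to $\beta$.
6. Output $\hat h(x)=\operatorname{sign}(x^TH^T\beta)$.
---

Steps 2–4 are the recursive preconditioner of Kamath et al. (2019), stopped when the remaining eigenvalues are too small to detect through the noise.

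**Theorem 2.** Suppose Condition 1 holds, $n\le p$ and $r\ge1$. Algorithm 1 is a private online protocol and runs in polynomial time. Uniformly over $\mathcal P$,
$$
E\,\mathcal E(\hat h)\le\ell^{C}\Big\{\frac{pB(r)}K+\frac{\min\{\lambda_1,B(r)/r\}}M\Big\}.
$$

The two theorems give the following characterizations.

**Corollary 1** (Every spectrum). Suppose Condition 1 holds, $n\le p$ and $M\epsilon^2\ge p^{1+2a}$. With $r_*=\sqrt{K/p}$,
$$
c\min\Big\{1,\frac{pB(Cr_*)}{K\log p}\Big\}\le\mathcal R\le\ell^C\,\frac{pB(r_*/\ell^C)}K .
$$

**Corollary 2** (Condition number). Suppose Condition 1 holds, $\lambda_i=\kappa$ for all $i$, and $n\le p^{1-a}$. Then
$$
\begin{aligned}
c\min\{1,\kappa p^2/K\}&\le\mathcal R\le\ell^C\kappa p^2/K&&\text{if }K\le cp^3,\\
c\,p^2/K&\le\mathcal R\le\ell^Cp^2/K&&\text{if }K\ge\ell^Cp^3 .
\end{aligned}
$$

***Remark 3:*** In Corollary 2, the number of clients needed for excess risk $\alpha\le c$ is, up to logarithms,
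$$\frac{p^2}{n^2\epsilon^2}\,\min\Big\{\frac\kappa\alpha,\ p+\frac1\alpha\Big\}.$$
The first term is the cost of private gradient descent. The second is the cost of privatizing the full Hessian first. In the worst case, diagonal scaling, sketching and local Newton steps cannot improve on the better of the two.

***Remark 4:*** Decaying spectra give intermediate rates. If $\lambda_i=(p/i)^\omega$ with $\omega>1$ and $K\le p^3$, Corollary 1 gives the rate $\min\{1,(p^2/K)(p^3/K)^{(\omega-1)/2}\}$ up to logarithms. It decreases faster than $1/M$, because new clients also improve the preconditioner.

## 5 Clients with many records

A client with enough records can use its Hessian without revealing it. The next statement is a short consequence of the ISSP algorithm of Brown et al. (2024).

**Proposition 1.** Suppose Condition 1 holds and $n\ge Cp\log^3(1/\delta)/\epsilon^2$. There is a noninteractive private protocol with $E\,\mathcal E(\hat h)\le Cp/N$ for every $\Sigma\succ0$ and every $\mu$ with $1\le\Delta\le3$.

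***Remark 5:*** Take $\kappa\ge p$, fixed $\epsilon$ and a small fixed target risk. With $n=p^{1-a}$, at least $cp^{1+2a}$ clients, and so $cp^{2+a}$ records, are necessary. With $n=Cp\log^3(1/\delta)$, one client suffices.

## 6 Conclusion

When the server is not trusted, the benefit of curvature is limited by how much of the Hessian the clients can afford to privatize. With many small clients, about $\sqrt{Mn^2\epsilon^2/p}$ eigenvalues can be neutralized, and the sum of the remaining ones determines the risk.

Three questions remain open. Theorem 1 does not cover protocols that revisit the same records. The range $p^{1-a}<n<Cp\log^3(1/\delta)/\epsilon^2$ is not settled. For a general envelope, our bounds need not match when $M\epsilon^2<p^{1+2a}$.

## Appendix

### Proof of Lemma 1

For almost every message, $\bar q_b$ is a Gaussian convolution in $\mu$ and is therefore smooth. Let $U_b$ be the score of the prior plus $s_1+\dots+s_b$. Let $F_b$ be the $b$th summand of $F$, and put $W_b=(I+\gamma\sum_{j\le b}F_j)^{-1}$.

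The matrix $W_b$ is a function of $T_{<b}$, $W_b\preceq W_{b-1}$, and $E[s_b\mid\mu,T_{<b}]=0$. Hence
$$EU_b^TW_bU_b\le EU_{b-1}^TW_{b-1}U_{b-1}+E\operatorname{tr}(W_bF_b).$$
Also $\gamma\operatorname{tr}(W_bF_b)\le\log\det W_{b-1}-\log\det W_b$. Summing over $b$ gives $EU_M^TW_MU_M\le(p+\Lambda)/\gamma$.

The vector $U_M$ is the score of the posterior, so integration by parts gives $E[U_M(\hat\mu-\mu)^T\mid T]=I$. Therefore
$$E(\hat\mu-\mu)^T\Pi W_MU_M=E\operatorname{tr}(\Pi W_M)\ge\operatorname{rank}\Pi-E\operatorname{tr}(I-W_M)\ge\operatorname{rank}\Pi-\Lambda .$$
The Cauchy–Schwarz inequality and $W_M^2\preceq W_M$ finish the proof. ∎

### Three auxiliary lemmas

Here $\epsilon\le1/5$, and "clip" means truncation to $[e^{-\epsilon},e^\epsilon]$. In the first two lemmas the record law $P$ is arbitrary. The record-by-record treatment of $\delta$ is in the spirit of Rogers et al. (2016).

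**Lemma A.1** (Selection). Let $X\sim P^n$, let $t$ be the output of an $(\epsilon,\delta)$-private channel $q(\cdot\mid X)$, and let $\pi_t$ be the posterior of $X$. There are laws $\tilde\pi_t$ with $E\,\mathrm{TV}(\pi_t,\tilde\pi_t)\le2n\delta$ whose successive conditional densities $\tilde\rho_i(\cdot\mid X_{<i})$ relative to $P$ have oscillation at most $2.1\epsilon$.

Moreover, let $G$ be an $n\times w$ array of independent draws from $P$, with $w\ge2$. Going through the rows in order, select entry $j$ of row $i$ with probability
$$
\frac{\tilde\rho_i(G_{ij})+D_{ij}}w,\qquad D_{ij}=1-\frac1{w-1}\sum_{j'\ne j}\tilde\rho_i(G_{ij'}),\tag{2}
$$
where $\tilde\rho_i$ is conditioned on the entries already selected. The selected vector has law $\tilde\pi_t$.

*Proof.* Let $q^i=E[q(t\mid X)\mid X_{\le i}]$. The conditional densities of $\pi_t$ are $\rho_i=q^i/q^{i-1}$, taken to be $1$ when $q^{i-1}=0$. Privacy is preserved under mixing, so
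$$\int\{(q^i-e^\epsilon q^{i-1})_++(e^{-\epsilon}q^{i-1}-q^i)_+\}\,dt\le2\delta .$$
Thus $E\|\rho_i-\operatorname{clip}\rho_i\|_{L^1(P)}\le2\delta$, where the expectation is over $(t,X_{<i})$.

Set $\tilde\rho_i=1+\operatorname{clip}\rho_i-E_P\operatorname{clip}\rho_i$. Its oscillation is at most $2\sinh\epsilon\le2.1\epsilon$, and $\frac12\|\rho_i-\tilde\rho_i\|_1\le\|\rho_i-\operatorname{clip}\rho_i\|_1$. Coupling one coordinate at a time gives the total variation bound.

The numbers in (2) are positive and sum to one. Since $D_{ij}$ has mean zero and is independent of $G_{ij}$, the selected entry has density $\tilde\rho_i$. ∎

**Lemma A.2** (Simulation from a small pool). Let $G$ be as above, with $m=nw$ entries. Under $\mathbb P$, a private online protocol runs on independent records from $P$, independently of $G$. Under $\mathbb Q$, each client forms its dataset by choosing one entry uniformly from each row of the same $G$. For every function $0\le\Psi(T,G)\le\Psi_{\max}$,
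$$E_{\mathbb P}\Psi\le\log E_{\mathbb Q}e^\Psi+16K/m+2+4N^2\delta(\Psi_{\max}+N).$$

*Proof.* Extend $\mathbb P$ by making selection (2) for each client $b$, using the channel $q_b(\cdot\mid\cdot,T_{<b})$ and the message $T_b$. The selections are independent given $(T,G)$. Both laws now describe $T$, $G$ and the selected indices.

We have $q_b=\bar q_b\prod_i\rho_{b,i}$. The ratio of the $\mathbb P$-density to the $\mathbb Q$-density is therefore $J_1J_2$, where, at the selected entries,
$$J_1=\prod_{b,i}\Big(1+\frac{D_{b,i}}{\tilde\rho_{b,i}}\Big),\qquad J_2=\prod_b\frac{d\tilde\pi_b}{d\pi_b}.$$
Both $\tilde\rho$ and $\tilde\rho+D$ lie in $[0.58,1.42]$, so $|\log J_1|\le N$.

Fix $T$, a client, and its selections in earlier rows. By (2), the mean of $D/\tilde\rho$ at the next selected entry is
$$E_{P^w}\big[(\tilde\rho+D)D/\tilde\rho\big]=E[D^2]\,E[1/\tilde\rho]\le16\epsilon^2/w .$$
Hence $E_{\mathbb P}\log J_1\le16N\epsilon^2/w=16K/m$.

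Under $\tilde\pi_b$, the event $d\tilde\pi_b/d\pi_b>1+1/M$ has probability at most $(M+1)\mathrm{TV}(\pi_b,\tilde\pi_b)$. So $\mathcal G=\{J_2\le e\}$ satisfies $\mathbb P(\mathcal G^c)\le4N^2\delta$. Also $E_{\mathbb P}[1_{\mathcal G}e^\Psi/J_1]\le eE_{\mathbb Q}e^\Psi$. Jensen's inequality conditional on $\mathcal G$ gives
$$E_{\mathbb P}[1_{\mathcal G}(\Psi-\log J_1)]\le2+\log E_{\mathbb Q}e^\Psi .$$
On $\mathcal G^c$ we use $\Psi-\log J_1\le\Psi_{\max}+N$. ∎

We return to model (1). For a function $f$ of one record with $|f|\le1$, put
$$v(f;\mu)=E[\,yz\,f(y\mu+Ag+z,y)\,].$$
This vector depends on $A$ and has norm at most one. In the setting of Lemma 2(ii), split $A=(A_1,\dots,A_L)$ into blocks of $4m$ columns, and split $g=(g^1,\dots,g^L)$ accordingly.

**Lemma A.3** (Volumes). Fix $l$, a matrix $G_l\in\mathbb R^{4m\times m}$, and functions $f_1,\dots,f_j$ bounded by one. Let
$$\mathcal V=\sup_{\|\mu_1\|,\dots,\|\mu_j\|\le3}\det(V^TV),\qquad V=\big(v(f_1;\mu_1),\dots,v(f_j;\mu_j)\big).$$
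Conditionally on $A_lG_l$ and on all blocks other than $A_l$,
$$E\big[1\{\|A\|^2\le\lambda\}\,\mathcal V^m\big]\le(C\tau^2)^{jm}.$$

*Proof.* Let $\bar f_i$ be the convolution of $f_i$ in $x$ with $\mathcal N(0,I/2)$. Then $\|\nabla\bar f_i\|\le2$ and
$$v(f_i;\mu_i)=E[\,y\nabla\bar f_i(Ag+\zeta,y)\,],\qquad\zeta\mid y\sim\mathcal N(y\mu_i,I/2).$$
Gaussian integration by parts in $g$ gives
$$\|A^Tv(f_i;\mu_i)\|=\|E[\,yg\,\bar f_i(Ag+\zeta,y)\,]\|\le1.\tag{3}$$

Independently draw standard Gaussian vectors $g_1,\dots,g_m\in\mathbb R^d$, uniform signs $y_{ih}$, and *centered* vectors $\zeta_{ih}\sim\mathcal N(0,I/2)$. Let $\widehat V$ have columns $m^{-1}\sum_{h\le m}y_{ih}\nabla\bar f_i(Ag_h+\zeta_{ih},y_{ih})$. Define
$$\psi=m\log\det(I+\tau^{-2}\widehat V^T\widehat V)-\tfrac m2\|A^T\widehat V\|_F^2 .$$

Choose a matrix $O$ of $2m$ orthonormal columns orthogonal to $G_l$ and to $g_1^l,\dots,g_m^l$. Given the conditioning and the auxiliary variables, $A_lO$ has independent $\mathcal N(0,1/(m\tau^2))$ entries and is independent of $\widehat V$. Integrating its $2m$ columns yields
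$$E\big[\exp\{-\tfrac m2\|(A_lO)^T\widehat V\|_F^2\}\mid\widehat V\big]=\det(I+\tau^{-2}\widehat V^T\widehat V)^{-m}.$$
Since $\|A^T\widehat V\|_F\ge\|(A_lO)^T\widehat V\|_F$, we obtain $Ee^\psi\le1$.

Now fix $A$ with $\|A\|^2\le\lambda$, and any admissible $\mu_1,\dots,\mu_j$. Let $E'$ denote expectation when each $\zeta_{ih}$ has mean $y_{ih}\mu_i$. This law has relative entropy at most $9jm$ from the centered one. Under it, $\widehat V$ is unbiased for $V$ and $E'\|\widehat V-V\|_F^2\le4j/m$. By (3),
$$E'\|A^T\widehat V\|_F^2\le j(1+4\lambda/m)\le Cj.$$
In addition,
$$\log\det\big(I+\tfrac12\tau^{-2}V^TV\big)\le\log\det(I+\tau^{-2}\widehat V^T\widehat V)+\tau^{-2}\|\widehat V-V\|_F^2 ,$$
and the last term has mean at most $j\lambda/p\le j$. The Gibbs variational inequality now gives
$$\log E[e^\psi\mid A]\ge E'\psi-9jm\ge m\log\det(\tau^{-2}V^TV)-Cjm .$$
The left side does not involve the $\mu_i$. Take the supremum over them, exponentiate, and integrate over $A$. ∎

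### Proof of Lemma 2

*Step 1: the score as an average of one-record statistics.* Fix $A$, $\mu$, a client and a history, and drop the index $b$. For a dataset $X$, let $X^{i\to(x,y)}$ be $X$ with record $i$ replaced by $(x,y)$. Define
$$f_{t,X}(x,y)=\frac1{2n\epsilon}\sum_{i=1}^n\Big\{\operatorname{clip}\frac{q(t\mid X^{i\to(x,y)})}{q(t\mid X)}-1\Big\},$$
with $f_{t,X}=0$ if $q(t\mid X)=0$. This function is bounded by one and does not involve $A$ or $\mu$.

Let $(x,y)$ be an independent record from (1). Since $E[yz]=0$,
$$\bar q(t)s(t)=\sum_iE[q(t\mid X)y_iz_i]=\sum_iE\big[\{q(t\mid X^{i\to(x,y)})-q(t\mid X)\}\,yz\big].$$
Truncating $q(t\mid X^{i\to(x,y)})$ to $[e^{-\epsilon}q(t\mid X),e^\epsilon q(t\mid X)]$ changes it by at most $2\delta$ in $L^1(dt)$. Hence
$$s(t)=2n\epsilon\,E_{X\sim\pi_t}v(f_{t,X};\mu)+e_0(t),\qquad E\|e_0\|\le2n\delta\sqrt p .$$
The score is a conditional expectation of $\sum_iy_iz_i$, so $E\|s\|^4\le3n^2p^2$ and $E\|e_0\|^4\le Cn^4p^2$. By Hölder's inequality,
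$$E\|e_0\|^2\le Cn^2p\,\delta^{2/3}\le Cn^2\epsilon^2/p.$$
It follows that $E\operatorname{tr}F\le CK$, which proves (i).

For (ii), let $\chi=1\{q(t\mid X)\ge\bar q(t)/p\}$. Under $\pi_t$, $\chi=0$ with probability at most $1/p$. For an $n\times2$ array $Y$ of records, let $\phi_t(Y)$ be the mean of $\chi\,v(f_{t,X};\mu)$ when $X$ is selected from $Y$ by (2). Then $\|\phi_t\|\le1$, and Lemma A.1 gives
$$s(t)=2n\epsilon\,E_Y\phi_t(Y)+e(t),\qquad E\|e\|^2\le Cn^2\epsilon^2/p.\tag{4}$$

*Step 2: decomposition over blocks.* Independently of everything else, draw pools $G=(G_1,\dots,G_L)$, each of $m$ standard Gaussian vectors in $\mathbb R^{4m}$. Arrange each pool as a $2n\times k$ array.

Regard $\phi_t$, averaged over the labels and the vectors $z$, as a function of the factor vectors of its $2n$ records. Let $\mathsf E_l$ integrate their $l$th blocks against the Gaussian law. Let $\widehat{\mathsf E}_l$ instead average over all ways of taking these blocks from $G_l$, one from each row.

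The operator $\widehat{\mathsf E}_l$ keeps the Hoeffding (1948) components of a function orthogonal, and multiplies the second moment of a component of order $h$ by $k^{-h}$. Thus $E\|(\mathsf E_l-\widehat{\mathsf E}_l)\varphi\|^2\le k^{-1}E\|\varphi\|^2$ for every square-integrable $\varphi$. The pools are independent, so applying this once per block gives
$$E_G\Big\|\prod_{l=1}^L(\mathsf E_l-\widehat{\mathsf E}_l)\phi_t\Big\|^2\le k^{-L}\le1/p.\tag{5}$$
For $S\subseteq\{1,\dots,L\}$, put $\mathsf E_S=\prod_{l\in S}\widehat{\mathsf E}_l\prod_{l\notin S}\mathsf E_l$. Expanding the product,
$$E_Y\phi_t=\prod_l(\mathsf E_l-\widehat{\mathsf E}_l)\phi_t-\sum_{S\ne\emptyset}(-1)^{|S|}\mathsf E_S\phi_t.\tag{6}$$

Given $(A,G,T)$, define a sub-probability measure $\nu_S$ as follows.

- Draw $b$ uniformly, and draw $\mu'$ from the posterior of $\mu$ given $(A,T_{<b})$ under the true law.
- With mean parameter $\mu'$, draw $t$ from $\bar q_b$, and independently draw $Y$ as prescribed by $\mathsf E_S$.
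- Select $X$ from $Y$ by (2), and discard the draw unless $\chi=1$.

Put $\Xi_S=\int vv^T\,d\nu_S$ with $v=v(f_{b,t,X};\mu')$. This is a fixed function of $(A,G,T)$ with trace at most one. Equations (4)–(6) and convexity of $v\mapsto vv^T$ give
$$F\preceq CK\sum_{S\neq\emptyset}\Xi_S+F_0,\qquad F_0\succeq0,\quad E\operatorname{tr}F_0\le CK/p\le CK\tau^2.\tag{7}$$

*Step 3: a determinant moment under the simulated law.* Fix $S\ne\emptyset$ and $l\in S$, and rearrange $G_l$ as an $n\times2k$ array. Let $\mathbb Q$ be the law under which every client takes the $l$th factor blocks of its records from this array, as in Lemma A.2, with all other variables fresh.

Under $\mathbb Q$, the transcript depends on $A_l$ only through $A_lG_l$. Lemma A.3 therefore applies conditionally on
$$\mathcal F=\big(\mu,\ T,\ G,\ A_lG_l,\ (A_{l'})_{l'\ne l}\big).$$

Let $P_{S,\mu'}$ be the law of $X$ when it is selected *uniformly* from $Y$. Let $\Omega$ be the following law of $(b,X,t)$: $b$ is uniform, $X\sim P_{S,0}$, and $t\sim q_b(\cdot\mid X,T_{<b})$. Because $l\in S$, $\Omega$ is determined by $\mathcal F$.

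Selection probabilities are at most one, and $\chi\,\bar q_b(t)\le p\,q_b(t\mid X)$. Given $(b,\mu')$, the $\nu_S$-law of $(X,t)$ is therefore dominated by
$$2^np\,P_{S,\mu'}(dX)\,q_b(t\mid X)\,dt.$$
Given labels and factors, $P_{S,\mu'}$ is a Gaussian shift of $P_{S,0}$, so its density has second moment at most $e^{n\|\mu'\|^2}\le e^{9n}$. Averaging over $\mu'$, the $\nu_S$-law of $(b,X,t)$ has a density relative to $\Omega$ with second moment at most $4^np^2e^{9n}\le e^{Cm}$.

For $\vartheta>0$, the Cauchy–Binet formula gives
$$\det(I+\vartheta\Xi_S)=\sum_{j=0}^p\frac{\vartheta^j}{j!}\int\det(V^TV)\,d\nu_S^{\otimes j},$$
where the columns of $V$ are the $j$ sampled vectors $v$. By Jensen's inequality and then Cauchy–Schwarz,
$$\int\det(V^TV)\,d\nu_S^{\otimes j}\le\Big(\int\mathcal V^{m/2}d\nu_S^{\otimes j}\Big)^{2/m}\le C^j\Big(\int\mathcal V^md\Omega^{\otimes j}\Big)^{1/m}.$$
Write $\iota=1\{\|A\|^2\le\lambda\}$. By Fubini's theorem and Lemma A.3, $\iota$ times the right side has $L^m(\mathbb Q)$ norm at most $(C\tau^2)^j$. Minkowski's inequality now gives
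$$E_{\mathbb Q}\big[\iota\det(I+\vartheta\Xi_S)^m\big]\le\exp(Cm\vartheta\tau^2).\tag{8}$$

*Step 4: return to the true law.* Take $\vartheta=C\gamma K$ with the constant from (7), and $\Psi=\iota\,m\log\det(I+\vartheta\Xi_S)$. Since $\gamma K\le p/\tau^2\le p^2$, we have $0\le\Psi\le m\vartheta\le Cp^3$.

Given $A$, $\mu$ and the other pools, the protocol is private as a function of the $l$th factor blocks. Apply Lemma A.2 with these blocks as the records. Its last term is bounded by a constant, by the assumption on $\delta$. Averaging, and using Jensen's inequality and (8),
$$E\big[\iota\log\det(I+\vartheta\Xi_S)\big]\le C(\gamma K\tau^2+K/m^2+1).$$
The map $Q\mapsto\log\det(I+Q)$ is monotone, subadditive and at most $\operatorname{tr}Q$ on positive semidefinite matrices. Combining this with (7) proves (ii). ∎

### Proof of Theorem 1

*Reduction.* Give each client $9n$ records in $n$ groups, and let it run the protocol on one uniformly chosen record per group. The transcript has the same law as before. By amplification under subsampling (Balle et al., 2018), the new protocol is $(\epsilon',\delta)$-private with $\epsilon'=\log\{1+(e^\epsilon-1)/9\}\le\epsilon/5$. Replacing $(n,\epsilon)$ by $(9n,\epsilon/5)$ changes $K$ by a constant factor. We may thus assume the privacy hypotheses of Lemma 2.

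*Choice of covariance.* We prove the bound $c\min\{1,p\,i\lambda_i/K\}$ for each $i>r_+$ with $\lambda_i\ge2$. Separately, we prove the bound $c\min\{1,p^2/K\}$, which also covers the indices with $\lambda_i<2$.

For the first bound, take $k=\lfloor i/(80Ln)\rfloor$ in Lemma 2(ii). If the constant in $r_+$ is large, then $k\ge p^a$, $i/20\le d\le i/10$, and $K/(pm^2)$ is as small a constant as we wish. Set
$$\lambda=\min\{\lambda_i-1,d\},\qquad\sigma^2=c_0\min\{1/p,\ p/(K\tau^2)\}.$$
For small $c_0$ and large $p$, Lemma 2 gives $E[\iota\Lambda(A)]\le p/8$.

Let $\Pi$ project onto $\ker A^T$. The Gaussian operator norm bound gives $\Pr(\|A\|^2>\lambda)\le e^{-p/5}$. Also $E\|(I-\Pi)e_1\|^2=d/p\le1/10$. By Markov's inequality, the event $\{\|A\|^2\le\lambda,\ \|\Pi e_1\|\ge3/4\}$ has probability at least $1/2$. Fix an $A$ in this event with $\Lambda(A)\le p/4$.

For this $A$, at most $d$ eigenvalues of $\Sigma$ exceed one, and none exceeds $\lambda_i\le\lambda_d$. On the support of the prior, $1\le\|\Pi\mu\|\le\Delta\le\|\mu\|\le3$. The prior is therefore supported on $\mathcal P$.

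For the second bound, take $A=0$, $\Pi=I$ and $\sigma^2=c_0\min\{1/p,p/K\}$. Lemma 2(i) gives $\Lambda\le p/4$.

In both cases Lemma 1 shows that every estimator satisfies
$$E\|\Pi(\hat\mu-\mu)\|^2\ge cp\sigma^2.\tag{9}$$

*From a classifier to an estimator.* Let $\theta=\Sigma^{-1/2}\mu/\Delta$, a unit vector, and let $Z\sim\mathcal N(0,I_p)$. Put
$$w=\sqrt{\pi/2}\;E_Z[\hat h(\Sigma^{1/2}Z)Z],\qquad\mathcal D=\{\hat h(\Sigma^{1/2}Z)\ne\operatorname{sign}\theta^TZ\}.$$
Then $\|w\|\le1$ and $1-w^T\theta=\sqrt{2\pi}\,E_Z[|\theta^TZ|1_{\mathcal D}]$. On the other hand,
$$\mathcal E(\hat h)=e^{-\Delta^2/2}E_Z\big[|\sinh(\Delta\theta^TZ)|1_{\mathcal D}\big]\ge e^{-9/2}E_Z[|\theta^TZ|1_{\mathcal D}].$$
Hence $\|w-\theta\|^2\le2(1-w^T\theta)\le C\mathcal E(\hat h)$.

Let $\bar\Delta^2=E\Delta^2$ under the prior. Expanding the quadratic form $\Delta^2$ in the independent symmetric coordinates of $\xi$ gives
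$$E(\Delta-\bar\Delta)^2\le\operatorname{Var}(\Delta^2)\le C(\sigma^2+p\sigma^4)\le C\sigma^2.$$
Since $\Pi\mu=\Delta\Pi\theta$, the estimator $\hat\mu=\bar\Delta w$ satisfies
$$E\|\Pi(\hat\mu-\mu)\|^2\le CE\,\mathcal E(\hat h)+C\sigma^2 .$$
With (9), this gives $E\,\mathcal E(\hat h)\ge cp\sigma^2$ for large $p$.

For $A=0$, this is the second bound. In the first case $p\sigma^2\ge c\min\{1,pd\lambda/K\}$. If $\lambda=\lambda_i-1$, then $d\lambda\ge i\lambda_i/40$. If $\lambda=d$, then $pd\lambda/K\ge1$. The first bound follows.

The last assertion of the theorem follows from $\sum_{i>r}\lambda_i\le(1+\log p)\max_{i>r}i\lambda_i$. ∎

### Proof of Theorem 2

Each record enters one Gaussian mechanism with sensitivity $2R/n$, which proves privacy (Dwork and Roth, 2014, Theorem A.1). The loop has at most $5\ell$ rounds, so at most $M$ clients are used.

Write $B=B(r)$ and $u_*=\min\{\lambda_1,B/r\}\ge1$. We may assume that $pB/K$ and $u_*/M$ are below any fixed negative power of $\ell$, since otherwise the bound is trivial. The events below hold simultaneously with probability at least $1-N^{-2}$.

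*Preconditioning.* Let $W=H\Gamma H^T$. We show by induction that $\|W\|\le u$. This holds initially because $\Sigma\preceq\Gamma\preceq10\Sigma$. Since $\|H\|\le1$, we have $\lambda_i(W)\le10\lambda_i$, and so
$$\operatorname{tr}W\le ru+10B.\tag{10}$$
Inside the loop this is at most $2ru$. Gaussian tails then bound the clipping bias by $ue^{-\ell}$. The matrix Bernstein inequality and the Gaussian operator norm bound give
$$\|\widehat W-W\|\le Cu\ell^3\big(\sqrt{r/N}+r\sqrt{p/K}\big)+ue^{-\ell}\le\frac u{6\ell}.$$
The last step uses the definition of $r$ and $K/p\le N$.

The update halves the eigenvalues of $\widehat W$ above $u/2$. The new $W$ therefore has norm at most $\frac12(u+u/6)+u/6=3u/4$, which completes the induction.

We also need the smallest eigenvalue. Write $\Pi=\widehat W(\widehat W^+\Pi)$, where $\|\widehat W^+\Pi\|\le2/u$. Splitting $\widehat W=W+(\widehat W-W)$ gives
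$$\|W^{-1/2}\Pi\|\le2u^{-1/2}+\|W^{-1/2}\|/(3\ell).$$
It follows that
$$\|W_{\rm new}^{-1}\|=\|W^{-1/2}(I+\Pi)W^{-1/2}\|\le(1+\ell^{-2})\|W^{-1}\|+8/u .$$
Initially $\|W^{-1}\|\le1$. Inside the loop, the values of $u$ decrease geometrically and exceed $10$. Together with (10), this shows that on exit
$$cI\preceq W\preceq10u_*I,\qquad\operatorname{tr}W\le20B .$$

*Gradient steps.* Let $\beta_*=W^{-1}H\mu$, so that $\|\beta_*\|_W\le1$, and let $e_j=\beta_j-\beta_*$. Consider the recursion without clipping, stopped when $\|e_j\|_W$ first exceeds $2$. Before that time, Gaussian tails show that no summand exceeds the clipping radius, so this recursion agrees with the algorithm. It has the form
$$e_j=(I-\eta W)^je_0+\eta\sum_{i\le j}(I-\eta W)^{j-i}\zeta_i .$$
The $\zeta_i$ are martingale differences. Their norms are conditionally subexponential with scale at most
$$\ell^C\{\sqrt{B/n}+\sqrt{pB}/(n\epsilon)\}\le2\ell^C\sqrt{pB}/(n\epsilon).$$

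Since $\eta W\preceq I$, we have $\|W^{1/2}(I-\eta W)^h\|^2\le1/\{\eta(h+1)\}$. The Hilbert-space Bernstein inequality for martingales (Pinelis, 1994) and a union bound give, for all $j$ up to the stopping time,
$$\|e_j\|_W\le(1-c\eta)^j+\ell^C\sqrt{pB/K}.$$
The right side is below $2$, so the recursion never stops. At the last step the first term is at most $1/N$. Hence $\|H^T\beta-\Gamma^{-1}\mu\|_\Sigma^2\le\ell^CpB/K$.

A linear rule at angle $\varphi$ from the Bayes direction, in the $\Sigma$ inner product, has excess risk
$$\Phi(-\Delta\cos\varphi)-\Phi(-\Delta)\le C(1-\cos\varphi).\tag{11}$$
Since $\|\Gamma^{-1}\mu\|_\Sigma=\Delta/(1+\Delta^2)\ge0.3$, the result follows. ∎

### Proof of Corollaries 1 and 2

If $r=0$, the upper bounds exceed one. Assume $r\ge1$.

In Corollary 1, $np^a\le r_*$, so $r_+=Cr_*$. Also $n^2\le\ell^Cpr$, so the second term in Theorem 2 is absorbed by the first.

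For Corollary 2, apply Theorem 1 with $a/2$ in place of $a$. If $K\le cp^3$, then $r_+<p$ and we may take $i=p$. The upper bound follows from $B(r)\le2p\kappa$ and $1/M\le p^2/K$. If $K\ge\ell^Cp^3$, then $r=p$ and $B(r)=p$, while Theorem 1 gives $\mathcal R\ge cp^2/K$. ∎

### Proof of Proposition 1

Put $\ell_0=\log(1/\delta)$. We use the following result from Section 1.1 of Brown et al. (2024). For $\epsilon<1$ and $\delta\le\epsilon/10$, ISSP with thresholds $(L_0,R_0)$ is $(\epsilon,\delta)$-private. Suppose the design $X$ has full column rank, all leverages are at most $L_0\le c\epsilon^2/\ell_0^2$, and all least-squares residuals are at most $R_0$ in absolute value. Then the output is drawn from
$$\mathcal N\big(\hat\beta_{\rm ols},\,s^2(X^TX)^{-1}\big),\qquad s^2\le CL_0R_0^2\ell_0/\epsilon^2,$$
where $s$ does not depend on the data.

Each client runs ISSP with budget $(\epsilon/2,\delta)$, $L_0=Cp\ell_0/n$ and $R_0=C\sqrt{\ell_0}$. The assumption on $n$ makes $L_0$ admissible and gives $s^2\le C$. The server averages the outputs, counting a failure as zero.

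The conditions and the output law above are equivariant under invertible linear maps, so we may take $\Sigma=I$. Let $\mathcal G_b$ be the event that client $b$ satisfies those conditions and that $\|X^TX/n-\Gamma\|\le1/2$. Gaussian concentration gives $\Pr(\mathcal G_b)\ge1-N^{-3}$. For the residual condition, note that each residual is at most the corresponding leave-one-out residual in absolute value. The leave-one-out coefficient is independent of the omitted record and is bounded with the required probability.

Conditional on $\mathcal G_b$, the output has mean squared distance at most $Cp/n$ from $\Gamma^{-1}\mu$. Its law is invariant under orthogonal maps fixing $\mu$. Its mean is therefore a positive multiple of $\mu$, with norm at least $c$.

Conditional on all the $\mathcal G_b$, the outputs are independent and identically distributed. Their average has mean squared distance at most $Cp/N$ from that mean. Inequality (11) completes the proof. ∎
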